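# The Exact Dimension Exponent of Second-Order Hamiltonian Monte Carlo for Logistic Regression with Bounded Incoherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mangoubi and Vishnoi showed that unadjusted leapfrog Hamiltonian Monte Carlo (HMC) samples a logistic regression posterior in about $d^{1/4}$ gradient evaluations when the "incoherence" of the data is bounded by a constant $C$. They measure error in the Euclidean norm. We ask what it costs to get all the fitted logits right simultaneously, and how this cost depends on $C$. For a standard normal prior, and trajectory lengths in the usual contractive range, the worst-case cost is $d^{\gamma(C)+o(1)}$, where
$$\gamma(C)=\frac14\Big(1-\inf_{s>0}\frac1s\operatorname{arcsinh}\frac{2\cosh s}{\sqrt C}\Big).$$
The exponent vanishes exactly when $C\le4$, and then rises continuously towards $1/4$. The upper bound holds from a cold start and for any number of observations. It rests on a sharp $\ell_p$ inequality for positive semidefinite matrices with bounded row sums. The lower bound comes from an explicit data set that gathers the integrator's bias from many coordinates into one logit.

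## 1 Introduction

Hamiltonian Monte Carlo samples from a density $\pi\propto e^{-U}$ by repeatedly giving a particle a Gaussian momentum and following it in the potential $U$ [7]. The motion is usually computed with the second-order leapfrog integrator. Without a Metropolis correction, a step size $\eta$ leaves a bias, and the acceptable bias determines the number of gradient evaluations.

Mangoubi and Vishnoi [14] analyzed this algorithm for Bayesian logistic regression with data vectors $\mathsf X_1,\dots,\mathsf X_r\in\mathbb R^d$. They controlled the momentum in a maximum norm over the data directions, and described the data by its *incoherence* $\max_k\sum_l|\mathsf X_k^\top\mathsf X_l|$. For bounded incoherence and $r=O(d)$, they reached constant Euclidean error with $\tilde O(d^{1/4})$ gradient evaluations.

In the Euclidean norm, a smaller incoherence cannot improve the exponent. Even with no data, the bias is of order $\eta^2\sqrt d$. However, the fitted probabilities depend on the parameter $\theta$ only through the logits $\mathsf X_k^\top\theta$. This suggests measuring the *error* in a maximum norm over the data as well. How many gradient evaluations are then needed, and does the value of the incoherence matter?

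**Our contributions.** We show that the incoherence determines the exponent of the dimension, and we compute that exponent. On every data set of incoherence at most $C$, the algorithm needs at most $d^{\gamma(C)+o(1)}$ gradient evaluations (Theorem 4.1). For every $C>4$ there are data sets on which it needs $\Omega(d^{\gamma(C)})$ (Theorem 4.2). So the cost is polynomially smaller than $d^{1/4}$ for every fixed $C$, and there is a sharp transition at $C=4$.

**Related work.**

*Hamiltonian Monte Carlo.* Contraction of idealized HMC on strongly log-concave targets is proved in [13, 5]. The bias of the unadjusted chain is studied in [1, 8, 14], and its cost for generalized linear models in [2]. For our error criterion and arbitrary bounded incoherence, the best earlier exponent we know for this algorithm is the Euclidean one, $1/4$.

*Delocalization of bias.* The closest work is that of Chen, Cheng, Niles-Weed and Weare. They proposed measuring bias in an $\ell_\infty$ Wasserstein distance, first for Langevin Monte Carlo [3] and then for unadjusted HMC [4]; see also Lacker and Zhou [10]. These papers give nearly dimension-free bounds for weak interactions or for sparse interactions with controlled neighborhood growth. A rotated product measure in [3] shows that bias can also accumulate in one coordinate, and our lower bound builds on that idea. Our case $C<4$ is of weak-interaction type. The new regime is $C>4$, with no assumption of weakness or sparsity.

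*Other samplers.* Lee, Song and Vempala [11] obtain polylogarithmically many gradient evaluations for incoherent logistic regression with a high-order collocation integrator. Our lower bound concerns the leapfrog algorithm and is not an oracle lower bound.

*Analytic tools.* Our matrix inequality is related to the Stroock–Varopoulos inequality and to the sector bound of Liskevich and Perelmuter [12]. Its extremal example is modeled on the $\ell_p$ spectrum of a regular tree [9]. To handle a Hessian that changes with time, we adapt the circle criterion of control theory [17].

**Organization of the rest of the paper.** Sections 2 and 3 describe the algorithm and the setting. Section 4 states the results and Section 5 outlines the proofs. Section 6 collects Euclidean estimates. Sections 7 and 8 prove the upper bound, and Sections 9 and 10 prove the lower bound. Section 11 lists open problems.

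## 2 Hamiltonian dynamics and the unadjusted algorithm

**Idealized HMC.** Let $v_0,v_1,\dots$ be independent $N(0,I_d)$ momenta. Given $Y_i$, solve
$$Q_i''=-\nabla U(Q_i),\qquad Q_i(0)=Y_i,\qquad Q_i'(0)=v_i,$$
and set $Y_{i+1}=Q_i(T)$. If $Y_0\sim\pi$ is independent of the momenta, then $(Q_i(t),Q_i'(t))\sim\pi\otimes N(0,I_d)$ for all $i$ and $t$.

**Unadjusted HMC.** The following is the algorithm of [14], with the intermediate momenta eliminated and $T=N\eta$.

> **Algorithm 1.** Input: $X_0^\dagger\in\mathbb R^d$, $\eta>0$, $N\in\mathbb N$. For $i=0,1,\dots$:
> 1. Set $q_{i,0}=X_i^\dagger$ and $q_{i,1}=q_{i,0}+\eta v_i-\frac{\eta^2}2\nabla U(q_{i,0})$.
> 2. For $1\le j<N$, set $q_{i,j+1}=2q_{i,j}-q_{i,j-1}-\eta^2\nabla U(q_{i,j})$.
> 3. Set $X_{i+1}^\dagger=q_{i,N}$.

Each iteration uses $N$ gradient evaluations. Summing the recursion gives
$$q_{i,j}=q_{i,0}+j\eta v_i-\sum_{l<j}w_{jl}\nabla U(q_{i,l}),\tag{1}$$
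where $w_{j0}=\eta^2j/2$ and $w_{jl}=\eta^2(j-l)_+$ for $l\ge1$. These weights increase with $j$. We write
$$w_l=w_{Nl},\qquad h=\sum_{l<N}w_l=T^2/2.$$

## 3 Regularity conditions and the measure of error

Let $\ell(y)=\log(1+e^{-y})$. Then $0<\ell''\le\frac14$, and $\ell'''$ and $\ell''''$ are bounded. After absorbing each label into the sign of its data vector, the posterior under a standard normal prior has potential
$$U(\theta)=\tfrac12\|\theta\|_2^2+\sum_{k=1}^r\ell(\mathsf X_k^\top\theta).$$
Let $\mathsf X$ be the matrix with rows $\mathsf X_k^\top$, and let $G=\mathsf X\mathsf X^\top$. We make one assumption.

**Assumption 1 (Incoherence [14]).** $\max_k\sum_l|G_{kl}|\le C$.

It implies that $G$ has norm at most $C$ on every $\ell_p$. In particular,
$$I_d\preceq\nabla^2U\preceq MI_d,\qquad M:=1+C/4.$$
We measure error by
$$\|\theta\|_{\mathsf X}:=\max_k|\mathsf X_k^\top\theta|.$$
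For unit data vectors this is the seminorm $\|\cdot\|_{\infty,\mathsf u}$ of [14].

**Definition 3.1.** Algorithm 1 is *$(\varepsilon,\delta)$-accurate after $i_{\max}$ steps* if, for every $i\ge i_{\max}$, the point $X_i^\dagger$ can be coupled with some $Y\sim\pi$ so that
$$\mathbb P\big(\|X_i^\dagger-Y\|_{\mathsf X}>\varepsilon\big)\le\delta.$$
The *cost* is $i_{\max}N$. A *cold start* means $X_0^\dagger=\theta^\star:=\operatorname{argmin}U$.

## 4 Theoretical results

Define
$$\beta(C)=\inf_{s>0}\frac1s\operatorname{arcsinh}\frac{2\cosh s}{\sqrt C},\qquad\gamma(C)=\frac{1-\beta(C)}4.\tag{2}$$
The function being minimized is positive and tends to $\infty$ as $s\to0$. As $s\to\infty$ it equals $1+(\log(2/\sqrt C)+o(1))/s$. For $C\le4$ it always exceeds $1$, so $\gamma(C)=0$. For $C>4$ the infimum is attained and $0<\gamma(C)<\frac14$.

**Theorem 4.1 (Upper bound).** *Fix $C>0$ and $\gamma'>\gamma(C)$. For all $d\ge1$ and $\varepsilon,\delta\in(0,1)$ there are parameters $\eta,N,i_{\max}$, with $T\le1/(2\sqrt M)$, such that the following holds. On every data set in $\mathbb R^d$ satisfying Assumption 1, Algorithm 1 from a cold start is $(\varepsilon,\delta)$-accurate after $i_{\max}$ steps, at cost*
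$$O\Big(d^{\gamma'}\varepsilon^{-1/2}\log^{7/4}\frac{ed}{\varepsilon\delta}\Big).$$
*The implied constant depends only on $C$ and $\gamma'$. If $C<4$, one may take $\gamma'=0$.*

The bound does not involve the number of observations $r$.

**Theorem 4.2 (Lower bound).** *For every $C>4$ there are $\varepsilon_0,c_0>0$ with the following property. For all large $d$ there is a data set of $r\le d$ vectors in $\mathbb R^d$, satisfying Assumption 1, on which the following holds. If Algorithm 1, with any deterministic start and any $T=N\eta\le1/(2\sqrt M)$, is $(\varepsilon_0,\frac12)$-accurate after $i_{\max}$ steps, then*
$$\eta^{-1}\ge c_0\,d^{\gamma(C)}\qquad\text{and}\qquad i_{\max}N\ge c_0\,d^{\gamma(C)}.$$

The range $T\le1/(2\sqrt M)$ is the contractive range of [5] and contains the choice made in [14]. Within this range, for small fixed $\varepsilon$ and $\delta$, the best tuning therefore has worst-case cost $d^{\gamma(C)+o(1)}$. Some rounded values are:

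| $C$ | $\le4$ | $5$ | $8$ | $16$ | $100$ | $1000$ | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| $\gamma(C)$ | $0$ | $0.010$ | $0.038$ | $0.083$ | $0.176$ | $0.226$ | $\to1/4$ |

## 5 Technical overview

This section is informal. Run the numerical and idealized chains with the same momenta. The vector $y_i\in\mathbb R^r$ of logit differences approximately satisfies
$$y_{i+1}=y_i-h\big(I+\tfrac14GD_i\big)y_i+\text{local error}.$$
Here $D_i$ is a diagonal matrix with entries in $[0,1]$ that depends on the trajectory.

**Step 1: A sharp inequality in $\ell_p$.** The local error has $\ell_p$ norm of order $\eta^2d^{1/p}$. Stability in $\ell_p$ would therefore allow $\eta\approx d^{-1/(2p)}$, and we want the largest such $p$. For $C>4$, bounding $G$ by its row sums is too crude, and we must also use $G\succeq0$. We combine the two facts by splitting a scalar kernel into a positive definite part and a small remainder (Lemma 7.1).

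**Step 2: Time-varying Hessians.** We do not look for a norm that decreases at each step. Instead we treat the whole history of one logit as a vector in $\ell_2(\mathbb Z)$ and apply Step 1 to these histories. This gives stability for an arbitrary sequence $D_i$ (Lemma 7.2).

**Step 3: A source of bias.** Leapfrog inflates the variance of a nearly Gaussian coordinate by about $\eta^2/4$. An asymmetric likelihood turns this into an error of order $\eta^2$ in the mean force (Lemma 9.2). We let $n\asymp d$ such coordinates push on one further coordinate, with total excess force of order $\sqrt n\,\eta^2$.

**Step 4: Amplifying the bias.** We attach that coordinate to a chain of springs built from data vectors. From one spring to the next, the displacement shrinks by a factor $e^{2\beta s}$, while the data vectors lengthen by a factor $e^{2s}$. Their lengths run from $n^{-1/2}$ to a constant, so the last logit moves by about $\eta^2n^{(1-\beta)/2}$. The incoherence of this chain is $4\cosh^2s/\sinh^2(\beta s)$, and optimizing over $s$ gives (2).

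## 6 Preliminaries

The symbol $|\cdot|$ acts entrywise on vectors and matrices. For a random vector, $\|\cdot\|_{L^m}$ is the $L^m$ norm of its Euclidean length. The letters $K,c$ denote positive constants that may change from line to line. In this section $U$ is any smooth potential with $I\preceq\nabla^2U\preceq MI$, and $T\le1/(2\sqrt M)$, so that $hM\le\frac18$.

### 6.1 Euclidean stability

The first lemma is a leapfrog version of the contraction in [5].

**Lemma 6.1.** *Let $I\preceq H_l\preceq MI$ be symmetric matrices. Suppose that*
$$\Delta_j=\Delta_0-\sum_{l<j}w_{jl}H_l\Delta_l+e_j,\qquad\|e_j\|_2\le\bar e\qquad(1\le j\le N).$$
*Then*
$$\max_j\|\Delta_j\|_2\le\tfrac87(\|\Delta_0\|_2+\bar e),\qquad\|\Delta_N\|_2\le(1-\tfrac h2)\|\Delta_0\|_2+\tfrac87\bar e.$$

*Proof.* The first bound follows from $hM\le\frac18$. By linearity it remains to prove the second when $\bar e=0$. Put
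$$A^2=\sum_lw_l\Delta_l^\top H_l\Delta_l,\qquad S=\sum_lw_l\|H_l\Delta_l\|_2.$$
Then $S^2\le hMA^2$ and $\|\Delta_j-\Delta_0\|_2\le S$ for all $j$. Expand $\|\Delta_N\|_2^2$, and replace $\Delta_0$ by $\Delta_l$ in the $l$-th cross term. This gives
$$\|\Delta_N\|_2^2\le\|\Delta_0\|_2^2-2A^2+3S^2\le\|\Delta_0\|_2^2-\tfrac{13}8A^2.$$
Also $\sqrt h\,\|\Delta_0\|_2\le A+\sqrt h\,S\le\frac98A$. Hence $\|\Delta_N\|_2^2\le(1-h)\|\Delta_0\|_2^2$. ∎

So, for a fixed momentum $v$, one iteration contracts distances by $1-h/2$ and moves $\theta^\star$ by at most $\frac87T\|v\|_2$. Index the momenta by $\mathbb Z$ and send the starting time to $-\infty$. The chain converges in $L^2$ to a *stationary chain*. Its law is the limit, in the 2-Wasserstein distance $W_2$, from every square-integrable start. For the stationary chain we write
$$\langle\varphi\rangle=\frac1h\sum_{l<N}w_l\,\mathbb E\varphi(q_{0,l}).$$

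**Lemma 6.2.**

(a) *$\langle\nabla U\rangle=0$.*

(b) *For a unit vector $u$, and for a deterministic start or the stationary chain, $\|u^\top(q_{i,j}-\mathbb Eq_{i,j})\|_{L^3}\le K$ with $K$ absolute. From a deterministic start, $\operatorname{Var}(u^\top X_i^\dagger)\le2iT^2$.*

(c) *Let $q$ be the stationary chain. Let $\tilde q$ be an $L^2$-bounded solution of (1) for $i\in\mathbb Z$, with the same momenta and with $\nabla U(\tilde q_{i,l})+b_{i,l}$ in place of the gradient. Then $\|q_{i,j}-\tilde q_{i,j}\|_{L^2}\le3\sup_{i,l}\|b_{i,l}\|_{L^2}$.*

*Proof.* For (a), take expectations in (1) with $j=N$.

For (b), Lemma 6.1 and Cauchy–Schwarz show that $X_i^\dagger$ is a Lipschitz function of all the momenta, with constant $\frac87T\sqrt{\min(i,2/h)}\le\frac{16}7$. By the same lemma, $q_{i,j}$ also has an absolute Lipschitz constant. Apply Gaussian concentration and the Gaussian Poincaré inequality, and pass to the limit for the stationary chain.

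For (c), iterate Lemma 6.1 with $\bar e=\sum_lw_l\|b_{i,l}\|_2$. ∎

### 6.2 Quadrature error

For a $C^2$ function $f$ on $[0,T]$, define
$$\mathcal E_j[f]=\int_0^{j\eta}(j\eta-t)f(t)\,dt-\sum_{l<j}w_{jl}f(l\eta).$$
The sum is the trapezoidal rule for the integral. Let $B(t)=(t-l\eta)((l+1)\eta-t)\le\eta^2/4$ for $t\in[l\eta,(l+1)\eta]$. Two integrations by parts give
$$\mathcal E_j[f]=\int_0^{j\eta}B(t)\Big(f'(t)-\tfrac12(j\eta-t)f''(t)\Big)dt.\tag{3}$$
If the numerical and idealized chains share their momenta, then $\Delta_{i,j}=q_{i,j}-Q_i(j\eta)$ satisfies
$$\Delta_{i,j}=\Delta_{i,0}-\sum_{l<j}w_{jl}\big(\nabla U(q_{i,l})-\nabla U(Q_i(l\eta))\big)+\mathcal E_j[\nabla U\circ Q_i].\tag{4}$$

## 7 Stability of incoherent systems in $\ell_p$

For $2\le p<\infty$ define
$$\lambda_p=\sup_{s>0}\frac{\sinh^2((1-2/p)s)}{\cosh^2s}\in[0,1).$$
The ratio tends to $0$ at both ends of $(0,\infty)$, so the supremum is attained. Comparing with (2),
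$$\frac1{2p}>\gamma(C)\quad\Longrightarrow\quad1-\frac2p<\beta(C)\quad\Longrightarrow\quad\frac{C\lambda_p}4<1.\tag{5}$$

**Lemma 7.1.** *Let $G$ be a real positive semidefinite matrix satisfying Assumption 1. Let $f_1,\dots,f_r$ belong to a complex $L^2$ space. Let $R$ be a measurable function on the underlying measure space with $|R|^2\le\operatorname{Re}R$. Then*
$$\operatorname{Re}\sum_{k,l}G_{kl}\,\|f_k\|^{p-2}\int\overline{f_k}\,Rf_l\ \ge\ -C\lambda_p\sum_k\|f_k\|^p.$$

*Proof.* Discard the indices with $f_k=0$. Put $\lambda=\lambda_p$, $b=1-2/p$ and
$$g_k=\|f_k\|^{p/2-1}f_k,\qquad t_k=\log\|g_k\|,\qquad x_{kl}=b(t_k-t_l).$$
Then $\|g_k\|^2=\|f_k\|^p$ and $\|f_k\|^{p-2}\overline{f_k}f_l=e^{x_{kl}}\overline{g_k}g_l$.

At each point of the measure space, write $R=a(1+\mathrm i\omega)/(1+\omega^2)$ with $a\in[0,1]$ and $\omega\in\mathbb R$. Symmetrizing in $k$ and $l$, the left side of the lemma becomes
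$$\int a\sum_{k,l}G_{kl}\,\overline{g_k}g_l\,\Phi(x_{kl}),\qquad\Phi(x)=\frac{\cosh x+\mathrm i\omega\sinh x}{1+\omega^2}.$$

The function $\Phi(x)-e^{\mathrm i\omega x}/(1+\omega^2)$ solves $E''-E=e^{\mathrm i\omega x}$ with $E(0)=E'(0)=0$. It therefore equals $\int_0^1x\sinh(\tau x)e^{\mathrm i\omega(1-\tau)x}d\tau$. Hence
$$\Phi(x)=\Big[\frac{e^{\mathrm i\omega x}}{1+\omega^2}+\int_0^12\lambda\tau\,e^{\mathrm i\omega(1-\tau)x}d\tau\Big]+\int_0^1\big(x\sinh(\tau x)-2\lambda\tau\big)e^{\mathrm i\omega(1-\tau)x}d\tau.$$
The bracket is a nonnegative mixture of functions $e^{\mathrm i\xi x}$ with $\xi$ real. Since $G\succeq0$, each of these satisfies $\sum_{k,l}G_{kl}\overline{g_k}g_le^{\mathrm i\xi x_{kl}}\ge0$. So the bracket contributes a nonnegative amount.

For the remainder, we claim that for $x=bt$ with $t\in\mathbb R$,
$$\int_0^1|x\sinh(\tau x)-2\lambda\tau|\,d\tau\le\lambda\cosh t.\tag{6}$$
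If $x^2\ge2\lambda$, the expression inside the absolute value is nonnegative. The integral is then
$$\cosh x-1-\lambda=2\sinh^2(bt/2)-\lambda\le2\lambda\cosh^2(t/2)-\lambda=\lambda\cosh t.$$
If $x^2<2\lambda\le2$, then $0\le x\sinh(\tau x)\le2\tau x^2\le4\lambda\tau$, and the integral is at most $\lambda$. This proves (6).

By (6) and Cauchy–Schwarz, the remainder contributes, in absolute value, at most
$$\lambda\sum_{k,l}|G_{kl}|\,\|g_k\|\|g_l\|\cosh(t_k-t_l)=\lambda\sum_{k,l}|G_{kl}|\frac{\|g_k\|^2+\|g_l\|^2}2\le C\lambda\sum_k\|f_k\|^p.\qquad∎$$

For a finite sequence $y=(y_i)$ in $\mathbb R^r$, define
$$\|y\|_{p,2}=\Big(\sum_{k=1}^r\Big(\sum_iy_i(k)^2\Big)^{p/2}\Big)^{1/p}.$$
This norm is monotone in $|y|$ and dominates every entry of $y$. A symmetric matrix with absolute row sums at most $A$, applied to each $y_i$, has norm at most $A$ for $\|\cdot\|_{p,2}$. This follows from the triangle inequality in $\ell_2$ and Schur's test.

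**Lemma 7.2.** *Let $0<\alpha\le1-C\lambda_p/4$ and $0<h\le\min(1,\alpha/C)$. Let $D_0,D_1,\dots$ be arbitrary diagonal matrices with entries in $[0,1]$. If $y_0=0$ and*
$$y_{i+1}=(1-h)y_i-\tfrac h4GD_iy_i+e_i\qquad(0\le i<\mathcal I),$$
*then $\|y\|_{p,2}\le\frac{2M}{\alpha h}\|e\|_{p,2}$.*

*Proof.* Put $f_i=D_iy_i$ for $0\le i\le\mathcal I$, and extend $f$ and $e$ by zero to $\mathbb Z$. Define a contraction on $\ell_2(\mathbb Z)$ by $(R_0a)_i=\sum_{j<i}h(1-h)^{i-1-j}a_j$. For $0\le i\le\mathcal I$,
$$y=R_0\big(-\tfrac14Gf+e/h\big).\tag{7}$$

Let $R=hI+(1-h)R_0$, so that $\|R-R_0\|\le2h$. The Fourier multiplier of $R$ is $h/(1-(1-h)e^{-\mathrm i\phi})$. Its reciprocal has real part at least $1$, so it satisfies the hypothesis of Lemma 7.1.

Write $f(k)\in\ell_2(\mathbb Z)$ for the history of coordinate $k$. Since $D_i$ has entries in $[0,1]$, we have $f_i(k)^2\le f_i(k)y_i(k)$. Multiply by $\|f(k)\|^{p-2}$, sum over $i$ and $k$, and insert (7). Plancherel's theorem, Lemma 7.1 and Hölder's inequality give
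$$\|f\|_{p,2}^p\le\tfrac C4(\lambda_p+2h)\|f\|_{p,2}^p+h^{-1}\|f\|_{p,2}^{p-1}\|e\|_{p,2}.$$
Thus $\|f\|_{p,2}\le\frac2{\alpha h}\|e\|_{p,2}$. Finally, (7) gives $\|y\|_{p,2}\le\frac C4\|f\|_{p,2}+h^{-1}\|e\|_{p,2}$, which implies the claim. ∎

## 8 Bounds from a cold start

Fix $p\ge2$ and $0<\alpha\le1-C\lambda_p/4$. Set $T=\sqrt\alpha/(2M^{3/2})$, so that $h=\alpha/(8M^3)$. The step-size conditions of Lemmas 6.1 and 7.2 then hold. In this section $K$ depends only on $C$ and $\alpha$.

**Lemma 8.1.** *Start the numerical and idealized chains at the same point $Y_0\sim\pi$, with the same momenta. For $\mathcal I\ge1$ and $m\ge p$,*
$$\big(\mathbb E\|X_{\mathcal I}^\dagger-Y_{\mathcal I}\|_{\mathsf X}^m\big)^{1/m}\le Km\sqrt{\mathcal I}\,d^{1/p}\eta^2.$$

*Proof.* We first prove a bound for every realization. Put
$$y_{i,j}=\mathsf X\Delta_{i,j},\qquad y_i=y_{i,0},\qquad f_i=\mathsf X\nabla U\circ Q_i.$$
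By (4) and the mean value theorem,
$$y_{i,j}=y_i-\sum_{l<j}w_{jl}\big(I+\tfrac14GD_{i,l}\big)y_{i,l}+\mathcal E_j[f_i],$$
where each $D_{i,l}$ is diagonal with entries in $[0,1]$.

Let $A=I+|G|/4$, which has row sums at most $M$. For $i<\mathcal I$ define, entrywise, $E_i=\max_j|\mathcal E_j[f_i]|$ and $z_i=\max_j|y_{i,j}-y_i|$. Then $z_i\le hA(|y_i|+z_i)+E_i$, so
$$\|z\|_{p,2}\le2hM\|y\|_{p,2}+2\|E\|_{p,2}.$$
The sequence $(y_i)$ satisfies the recursion of Lemma 7.2 with $D_i=h^{-1}\sum_lw_lD_{i,l}$ and $|e_i|\le E_i+hAz_i$. Therefore
$$\|y\|_{p,2}\le\frac{2M}{\alpha h}\big(2\|E\|_{p,2}+2h^2M^2\|y\|_{p,2}\big).$$
The coefficient of $\|y\|_{p,2}$ on the right is $\frac12$. Hence
$$\|X_{\mathcal I}^\dagger-Y_{\mathcal I}\|_{\mathsf X}\le\|y\|_{p,2}\le K\|E\|_{p,2}.\tag{8}$$

It remains to bound $E$, which involves only the idealized chain. Differentiating $f_i$ gives, entrywise,
$$|f_i'|\le A|\mathsf XQ_i'|,\qquad|f_i''|\le K|G|(\mathsf XQ_i')^2+A|\mathsf X\nabla U(Q_i)|.$$
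Let $a_k=\|\mathsf X_k\|_2\le\sqrt C$. At each time, $\mathsf X_k^\top Q_i'\sim N(0,a_k^2)$. Exponentiating and integrating the inequality
$$-U(\theta)+u^\top\nabla U(\theta)\le-U(\theta-u)+\tfrac M2\|u\|_2^2$$
gives the standard bound $\mathbb E_\pi e^{u^\top\nabla U}\le e^{M\|u\|_2^2/2}$. So each of $\mathsf X_k^\top Q_i'$, its square, and $\mathsf X_k^\top\nabla U(Q_i)$ has $L^m$ norm at most $Kma_k$.

By (3), $\|E_i(k)\|_{L^m}\le Km\eta^2(Aa)_k$. Since $m\ge p\ge2$, Minkowski's inequality gives
$$\big(\mathbb E\|E\|_{p,2}^m\big)^{1/m}\le Km\eta^2\sqrt{\mathcal I}\,\|a\|_p.$$
Finally, $G$ has rank at most $d$, so $\|a\|_p^p\le C^{p/2-1}\operatorname{tr}G\le C^{p/2}d$. Combine this with (8). ∎

*Proof of Theorem 4.1.* Take $p=\max(2,1/(2\gamma'))$. By (5), $\alpha=1-C\lambda_p/4$ is positive. For the case $C<4$ and $\gamma'=0$, take instead $p=2+\log d$ and $\alpha=1-C/4$.

Comparing the cold-started chain with the constant trajectory at $\theta^\star$, Lemma 6.1 gives $\|X_i^\dagger-\theta^\star\|_{L^2}\le5\sqrt d/T$ for all $i$. Also,
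$$\mathbb E_\pi\|\theta-\theta^\star\|_2^2\le\mathbb E_\pi(\theta-\theta^\star)^\top\nabla U(\theta)=d.$$

Let $i_{\max}=\mathcal I=\lceil K\log\frac{ed}{\varepsilon\delta}\rceil$ and fix $i\ge\mathcal I$. At time $i-\mathcal I$, start an idealized chain $Y$ and a numerical chain $\tilde X$ from one independent sample of $\pi$. Drive both with the momenta of $X^\dagger$. By contraction,
$$\mathbb E\|X_i^\dagger-\tilde X_i\|_{\mathsf X}\le K\sqrt d\,(1-h/2)^{\mathcal I}.$$
This is at most $\varepsilon\delta/4$ if the constant in $\mathcal I$ is large enough. So this distance exceeds $\varepsilon/2$ with probability at most $\delta/2$.

Put $m=p+\log(2/\delta)$. By Lemma 8.1 and Markov's inequality, $\|\tilde X_i-Y_i\|_{\mathsf X}\le Km\sqrt{\mathcal I}\,d^{1/p}\eta^2$ except with probability $e^{-m}\le\delta/2$. This bound is at most $\varepsilon/2$ for $\eta=T/N$ and
$$N=\big\lceil Km^{1/2}\mathcal I^{1/4}d^{1/(2p)}\varepsilon^{-1/2}\big\rceil.$$
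The product $\mathcal IN$ is of the stated size. ∎

## 9 A one-dimensional source of bias

In this section the dimension is one, $T\le1/\sqrt5$, and constants are absolute. Section 6 then applies with $5/4$ in place of $M$. We need an error bound that stays uniform as $T\to0$. We obtain it by separating a martingale term, as in Milstein's mean-square analysis [15].

**Lemma 9.1.** *Let $m\in\{2,4\}$. Let $f_i$ be random $C^2$ functions on $[0,T]$ such that $(f_i'(0))_i$ is a martingale difference sequence. Suppose that $\Delta_{0,0}=0$, $\Delta_{i+1,0}=\Delta_{i,N}$ and*
$$\Delta_{i,j}=\Delta_{i,0}-\sum_{l<j}w_{jl}(H_{i,l}\Delta_{i,l}+b_{i,l})+\mathcal E_j[f_i],$$
*with random $H_{i,l}\in[1,\frac54]$. If $\|f_i'(t)\|_{L^m},\|f_i''(t)\|_{L^m}\le A$ and $\|b_{i,l}\|_{L^m}\le A\eta^2$ throughout, then $\|\Delta_{i,j}\|_{L^m}\le KA\eta^2$.*

*Proof.* Remainders below are measured in $L^m$. By (3) and $\int_0^TB=T\eta^2/6$,
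$$\max_j|\mathcal E_j[f_i]|=O(TA\eta^2),\qquad\mathcal E_N[f_i]=\tfrac16T\eta^2f_i'(0)+O(hA\eta^2).$$
On trajectory $i$, split $\Delta$ into a homogeneous solution and a solution starting at zero. By Lemma 6.1 the latter is $O(TA\eta^2)$. Substituting this bound back into its equation gives
$$\Delta_{i+1,0}=a_i\Delta_{i,0}+\tfrac16T\eta^2f_i'(0)+O(hA\eta^2),$$
where $|a_i|\le1-h/2$ and $|a_i-1|\le Kh$, again by Lemma 6.1.

Let $S_0=0$ and $S_{i+1}=(1-h)S_i+\frac16T\eta^2f_i'(0)$. Since $T^2=2h$, Burkholder's inequality gives $S_i=O(A\eta^2)$. Hence
$$\Delta_{i+1,0}-S_{i+1}=a_i(\Delta_{i,0}-S_i)+O(hA\eta^2).$$
Summing a geometric series gives $\Delta_{i,0}=O(A\eta^2)$. Lemma 6.1 extends the bound to all $j$. ∎

For an integer $\nu\ge1$ put $\sigma=\nu^{-1/2}$ and
$$W(z)=\tfrac12z^2+\nu\,\ell(\sigma z).$$
Then $1\le W''\le\frac54$. Let $\pi_W\propto e^{-W}$ and $\bar\ell=\mathbb E_{\pi_W}\ell'(\sigma z)\in(-1,0)$.

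**Lemma 9.2.** *There is an absolute choice of $\nu$ such that, for all $T=N\eta\le1/\sqrt5$, the stationary chain for $W$ satisfies*
$$\max_j\big|\mathbb E\ell'(\sigma q_{0,j})-\bar\ell\big|\le K\eta^2,\qquad\big|\langle\ell'(\sigma\,\cdot)\rangle-\bar\ell\big|\ge c\eta^2.$$

*Proof.* Constants do not depend on $\sigma$ until it is fixed at the end. Let $y_*>0$ solve $y_*+\ell'(y_*)=0$, and use the centered coordinate $x=z-y_*/\sigma$. Then
$$W'=\mu x+\sigma\varphi(x),\qquad\mu=1+\ell''(y_*),$$
where $\varphi(x)=\sigma^{-2}\big(\ell'(y_*+\sigma x)-\ell'(y_*)-\sigma x\ell''(y_*)\big)$. Taylor's theorem gives
$$|\varphi|\le Kx^2,\qquad|\varphi'|\le K|x|,\qquad|\varphi''|\le K,\qquad|\varphi'-\ell'''(y_*)x|\le K\sigma x^2.\tag{9}$$
Since $y_*\ne0$, we have $\ell'''(y_*)\ne0$.

Run four chains from one sample of $\pi_W$ with the same momenta. Let $Q,q$ be the idealized and numerical chains for $W$, and $Q^0,q^0$ those for $\mu x^2/2$. The chain $Q$ is stationary, and $Q^0$ is an explicit linear recursion. So $Q$, $Q^0$ and their velocities have bounded moments of each fixed order.

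The difference $D=Q-Q^0$ solves $D''+\mu D=-\sigma\varphi(Q)$, with zero velocity at the start of each trajectory. Variation of constants gives
$$\|D_{i+1}(0)\|_{L^2}\le\cos(\sqrt\mu\,T)\|D_i(0)\|_{L^2}+K\sigma h.$$
Since $0\le\cos(\sqrt\mu\,T)\le1-h/2$, we get $\|D_i(0)\|_{L^2}\le K\sigma$. It follows that $D$, $D'$ and $D''$ are $O(\sigma)$ in $L^2$ at all times.

By (4) and Lemma 9.1, at all leapfrog times,
$$\|q-Q\|_{L^4}+\|q^0-Q^0\|_{L^4}\le K\eta^2.\tag{10}$$
The martingale condition holds because $f_i'(0)$ is $v_i$ times a function of the past. Letting $i\to\infty$ in (10) proves the first claim.

Next apply Lemma 9.1 to $\Delta=(q-Q)-(q^0-Q^0)$, with
$$H=\mu,\qquad b=\sigma(\varphi(q)-\varphi(Q)),\qquad f=\mu D+\sigma\varphi(Q).$$
Here $f_i'(0)=\sigma\varphi'(Q_i(0))v_i$. The hypotheses hold with $m=2$ and $A=K\sigma$, so $\|\Delta\|_{L^2}\le K\sigma\eta^2$. Consequently, in $L^1$,
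$$(q^2-Q^2)-\big((q^0)^2-(Q^0)^2\big)=\Delta\,(q+Q)+(q^0-Q^0)(2D+\Delta)=O(\sigma\eta^2).$$

For the quadratic potential, a leapfrog step preserves area and the form $v^2+\mu(1-\mu\eta^2/4)x^2$. So the stationary variance of $q^0$ is $1/(\mu(1-\mu\eta^2/4))$ at every leapfrog step, while that of $Q^0$ is $1/\mu$.

Write $\mathcal B[\psi]=\langle\psi\rangle-\mathbb E_{\pi_W}\psi$ for the bias of the chain for $W$. Letting $i\to\infty$, and then using (9) and (10), we obtain
$$\mathcal B[x^2]=\frac{\eta^2}{4-\mu\eta^2}+O(\sigma\eta^2),\qquad\mathcal B[\varphi]=\tfrac12\ell'''(y_*)\mathcal B[x^2]+O(\sigma\eta^2).$$
Lemma 6.2(a) gives $\mathcal B[W']=0$, so $\mu\mathcal B[x]=-\sigma\mathcal B[\varphi]$. Since $\ell'(\sigma z)=\sigma(W'-z)$,
$$\mathcal B[\ell'(\sigma z)]=\frac{\sigma^2}\mu\Big(\frac{\ell'''(y_*)}{2(4-\mu\eta^2)}+O(\sigma)\Big)\eta^2.$$
Fixing $\nu$ large enough proves the second claim. ∎

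## 10 Data that amplify the bias

Fix $C>4$. Let $s$ attain the infimum in (2), and put $\beta=\beta(C)\in(0,1)$ and $g=C/(16\cosh^2s)$. Then
$$4g(2+e^{2s}+e^{-2s})=C,\qquad2+1/g=2\cosh(2\beta s).\tag{11}$$
Take $\nu,\sigma,\bar\ell$ from Lemma 9.2. That lemma applies because $T\le1/(2\sqrt M)<1/\sqrt5$.

In this section $K$ and $c$ depend only on $C$. In particular they do not depend on the parameter $\varepsilon_0\le\frac1{10}$, which we take small in terms of them.

### 10.1 The construction

Let $n>\varepsilon_0^{-2}$, and let $L$ be the least integer with $\varepsilon_0e^{-2sL}\le n^{-1/2}$. Set
$$t=\frac{\varepsilon_0}{\sqrt n},\qquad n_0=\lfloor-2\nu n\bar\ell\rfloor,\qquad\rho_k=\varepsilon_0e^{-2s(L-k)},\qquad n_k=\Big\lfloor\frac{2g}{\rho_k^2}\Big\rfloor\quad(1\le k\le L).$$
Note that $n^{-1/2}<\rho_1\le e^{2s}n^{-1/2}$.

Use coordinates $z_1,\dots,z_n$ and $x_0,\dots,x_{L+1}$, with unit vectors $\mathbf e_a$ and $\mathbf b_k$ respectively. The data consist of four groups.

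1. *Sources:* $\nu$ copies of $\sigma\mathbf e_a+t\mathbf b_1$, for each $a\le n$.
2. *Counterweight:* $n_0$ copies of $-t\mathbf b_1$.
3. *Layers:* $n_k$ copies of each of $\pm\rho_k(\mathbf b_k-\mathbf b_{k+1})$, for each $1\le k\le L$.
4. *One isolated vector:* $\mathbf b_0$.

There are at most $Kn$ vectors and $Kn$ coordinates. Given a large $d$, choose $n=\lfloor d/K\rfloor$ and leave the other coordinates unused.

**Lemma 10.1.** *For small $\varepsilon_0$, these data satisfy Assumption 1.*

*Proof.* Groups 1 and 2 contain at most $3\nu n$ vectors. Each of them has row sum at most
$$\nu\sigma^2+3\nu nt^2+2n_1\rho_1t\le1+3\nu\varepsilon_0^2+4g\varepsilon_0\le4.$$
A vector in layer $k$ receives at most $8g$ from its own layer, $4ge^{-2s}$ from layer $k+1$, and $4ge^{2s}$ from layer $k-1$. For $k=1$ the last contribution is replaced by one of at most $3\nu nt\rho_1\le3\nu\varepsilon_0e^{2s}\le4ge^{2s}$. By (11) the total is at most $C$. The isolated vector has row sum $1$. ∎

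Define $\xi_k=x_k-x_{k+1}$ and the forces
$$J_0=-\nu t\sum_a\ell'(\sigma z_a+tx_1)+n_0t\,\ell'(-tx_1),$$
$$J_k=n_k\rho_k\tanh(\rho_k\xi_k/2)\quad(1\le k\le L),\qquad J_{L+1}=0.$$
Since $\ell'(y)-\ell'(-y)=\tanh(y/2)$, we have $\partial_{x_k}U=x_k+J_k-J_{k-1}$ for $1\le k\le L+1$. Thus, for $1\le k\le L$,
$$(\partial_{x_k}-\partial_{x_{k+1}})U=\xi_k+2J_k-J_{k-1}-J_{k+1}.\tag{12}$$
The definition of $n_k$ and the bound $|\tanh u-u|\le|u|^3/3$ give
$$|J_k|\le g|\xi_k|,\qquad|J_k-g\xi_k|\le K\rho_k^2(|\xi_k|+|\xi_k|^3).\tag{13}$$

### 10.2 The force on the first layer

Write $\mathbb E_j$ for expectation at leapfrog step $j$ of the stationary chain, and put $F=\varepsilon_0\sqrt n\,\eta^2$.

**Lemma 10.2.** *For small $\varepsilon_0$,*
$$|\langle J_0\rangle|\ge cF-K,\qquad\max_j|\mathbb E_jJ_0|\le K(1+F),\qquad\max_k\mathbb E_\pi\xi_k^2\le K.$$

*Proof.* Let $U^\circ$ be the potential obtained by replacing $t$ with $0$ in the data vectors. Let $(z^\circ,x^\circ)$ be its stationary chain, with the same momenta. The $z_a^\circ$ are independent stationary chains for $W$. The potential $U^\circ$ is even in $(x_1,\dots,x_{L+1})$, so $\mathbb Ex_1^\circ=0$, and $\|x_1^\circ\|_{L^2}\le K$ by Lemma 6.2(b).

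The vector $\nabla U-\nabla U^\circ$ has $x_1$-component $-J_0$ and a $z$-component of length at most $K\varepsilon_0|x_1|$. Its other components vanish. Moreover,
$$|J_0(z,x_1)-J_0(z',0)|\le K\varepsilon_0\|z-z'\|_2+K\varepsilon_0^2|x_1|.\tag{14}$$
By the choice of $n_0$ and $\ell'(0)=-\frac12$,
$$J_0(z,0)=-\nu t\sum_a\big(\ell'(\sigma z_a)-\bar\ell\big)+O(t).\tag{15}$$
Lemma 9.2 and independence therefore give $|\langle J_0(z^\circ,0)\rangle|\ge cF-K$, and $\|J_0(z^\circ,0)\|_{L^2}\le K(1+F)$ at every leapfrog step.

Apply Lemma 6.2(c) to $U$, viewing $(z^\circ,x^\circ)$ as the perturbed solution. The perturbation has $L^2$ norm at most $K(1+F)$. Hence the stationary chain $(z,x)$ for $U$ satisfies $\|x_1\|_{L^2}\le K(1+F)$.

Apply the same lemma to $\sum_aW(z_a)$, now viewing $z$ as the perturbed solution. This gives $\|z-z^\circ\|_{L^2}\le K\varepsilon_0(1+F)$. By (14),
$$\|J_0(z,x_1)-J_0(z^\circ,0)\|_{L^2}\le K\varepsilon_0^2(1+F).$$
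The first two claims follow for small $\varepsilon_0$.

Under $\pi^\circ\propto e^{-U^\circ}$, the summands in (15) are independent and centered. The variables $x_1$ and $\xi_k$ are centered, with variance at most $2$ by strong convexity. Since $\nabla^2U\succeq I$, the Talagrand and log-Sobolev inequalities [16] give
$$W_2^2(\pi^\circ,\pi)\le2\,\mathrm{KL}(\pi^\circ\|\pi)\le\mathbb E_{\pi^\circ}\|\nabla U-\nabla U^\circ\|_2^2\le K.$$
This proves the third claim. ∎

### 10.3 Propagation through the layers

**Lemma 10.3.** *Let $\varepsilon_0$ be small. If Algorithm 1 from a deterministic start is $(\varepsilon_0,\frac12)$-accurate after some number of steps, then $|\langle J_0\rangle|\le Kn^{\beta/2}$.*

*Proof.* For the stationary chain, define
$$Z_k=1+\max_j\big(\mathbb E_j|\xi_k|^3\big)^{1/3}\quad(1\le k\le L),\qquad Z_0=1+g^{-1}\max_j|\mathbb E_jJ_0|,\qquad Z_{L+1}=0.$$
For a sequence $a$ and $b\in[0,1]$, write $[a]_b=\max_{1\le k\le L}e^{-2bs(L-k)}|a_k|$.

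*Variation along a trajectory.* By (1), (12) and (13), any two of the means $\mathbb E_j\xi_k$ differ by at most $h\big((1+2g)Z_k+gZ_{k-1}+gZ_{k+1}\big)$. Let $m_k$ be any convex combination of these means. By Lemma 6.2(b),
$$Z_k\le K+|m_k|+h\big((1+2g)Z_k+gZ_{k-1}+gZ_{k+1}\big).$$
By (11), $h(1+2g+2g\cosh2bs)\le hM\le\frac18$. Therefore
$$[Z]_b\le K\big(1+[m]_b+e^{-2bsL}Z_0\big).\tag{16}$$

*All layer logits are small.* Take a coupling as in Definition 3.1. With probability at least $\frac12$,
$$|\xi_k(X_i^\dagger)-\xi_k(Y)|\le\varepsilon_0/\rho_k=e^{2s(L-k)}.$$
By Lemmas 6.2(b) and 10.2, each of the events $|\xi_k(X_i^\dagger)-\mathbb E\xi_k(X_i^\dagger)|\le K$ and $|\xi_k(Y)|\le K$ has probability at least $0.9$. These three events intersect. Letting $i\to\infty$ gives $|\mathbb E_0\xi_k|\le e^{2s(L-k)}+K$.

By Lemma 10.2 and the choice of $L$, we also have $e^{-2sL}Z_0\le K$. So (16) with $b=1$ and $m_k=\mathbb E_0\xi_k$ gives $[Z]_1\le K$. That is,
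$$\rho_kZ_k\le K\varepsilon_0\quad(1\le k\le L),\qquad\text{and in particular }Z_L\le K.\tag{17}$$

*The averaged forces obey a nearly linear recursion.* Put $\bar J_k=\langle J_k\rangle$. Lemma 6.2(a), together with (11)–(13), gives
$$\bar J_{k-1}-2\cosh(2\beta s)\bar J_k+\bar J_{k+1}=e_k,$$
where $e_k=\langle\xi_k\rangle-\bar J_k/g$ satisfies $|e_k|\le K(\rho_kZ_k)^2Z_k$. Let $S_j=\sinh(2\beta sj)/\sinh(2\beta s)\le Ke^{2\beta sj}$. Solving backwards from $\bar J_{L+1}=0$,
$$\bar J_k=S_{L+1-k}\bar J_L+\sum_{l=k+1}^LS_{l-k}e_l\qquad(0\le k\le L).\tag{18}$$

Let $P_b=\max_{0\le k\le L}e^{-2bs(L-k)}|\bar J_k|$. Apply (16) with $m_k=\langle\xi_k\rangle$. By (17), $|m_k|\le|\bar J_k|/g+K\varepsilon_0^2Z_k$. By Lemma 10.2, $Z_0\le K(1+|\bar J_0|)$. For small $\varepsilon_0$ this yields $[Z]_b\le K(1+P_b)$.

Insert this into (18), and use $|\bar J_L|\le gZ_L\le K$. For $b\in[\beta,1]$ we get
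$$P_b\le K+K\Gamma_b(1+P_b),\qquad\Gamma_b=\max_{0\le k<L}\sum_{l=k+1}^Le^{-2(b-\beta)s(l-k)}(\rho_lZ_l)^2.\tag{19}$$

*Two applications of (19).* First take $b=(1+\beta)/2$. By (17), $\Gamma_b\le K\varepsilon_0^2$. For small $\varepsilon_0$ it follows that $P_b\le K$ and $[Z]_b\le K$. This improves (17) to
$$\rho_kZ_k\le K\varepsilon_0e^{-2(1-b)s(L-k)}.$$
Hence $\Gamma_\beta\le\sum_l(\rho_lZ_l)^2\le K\varepsilon_0^2$. Now (19) with $b=\beta$ gives $P_\beta\le K$. In particular,
$$|\bar J_0|\le Ke^{2\beta sL}\le Kn^{\beta/2}.\qquad∎$$

*Proof of Theorem 4.2.* Fix $\varepsilon_0$ small enough for Lemmas 10.1–10.3. The last two lemmas give
$$\varepsilon_0\sqrt n\,\eta^2\le Kn^{\beta/2}.$$
Since $n\ge cd$, this means $\eta^{-1}\ge c\sqrt{\varepsilon_0}\,d^{(1-\beta)/4}$, which is the bound on the step size.

To bound the number of steps we use the isolated vector. Under $\pi$, the coordinate $x_0$ has a potential with second derivative at most $\frac54$. Its density is therefore at most $\sqrt{5/(8\pi)}<0.45$.

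Suppose that $i_{\max}T^2\le1/2000$. By Lemma 6.2(b), the $x_0$-coordinate of $X_{i_{\max}}^\dagger$ lies within $0.1$ of its mean with probability at least $0.9$. Accuracy then forces the $x_0$-marginal of $\pi$ to give mass at least $0.4$ to an interval of length $0.4$. This contradicts the density bound. Therefore
$$i_{\max}N=\frac{i_{\max}T}\eta\ge\frac1{2000\,T\eta}\ge\frac1{1000\,\eta},$$
and the bound on the cost follows. ∎

**Remark 10.4.** For $p>2$, the constant $\lambda_p$ in Lemma 7.1 is optimal. With a smaller constant, the proof of Theorem 4.1 would contradict Theorem 4.2 for $C$ slightly above $4/\lambda_p$.

## 11 Conclusions and future directions

When error is measured on the fitted logits, the incoherence of the data sets the dimension exponent of unadjusted leapfrog HMC. The exponent is zero up to $C=4$, and the Euclidean value $1/4$ appears only in the limit $C\to\infty$.

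**Other tunings.** Theorem 4.2 covers $T\le1/(2\sqrt M)$ and requires the chain to remain accurate after $i_{\max}$ steps. It does not exclude a gain from longer trajectories. Nor does it exclude stopping at one special time when the initial transient cancels the bias.

**Data of equal length.** Theorem 4.1 applies to unit data vectors, but our hard instance uses vectors of many different lengths. The exact exponent for unit vectors may be smaller than $\gamma(C)$, and we leave it open.
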